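# Seasonal Bandits with Sparse Spectra: From Boundedly Many to Polylogarithmically Many Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a seasonal multi-armed bandit, the mean rewards repeat over time. For $K$ arms of period $P$ and horizon $T$, Chen, Wang and Wang obtain regret $\tilde O(\sqrt{KPT})$ by learning every phase separately. Seasonal curves are often described by a few harmonics, which suggests replacing $P$ by the number $s$ of harmonics per arm. We show that this improvement is impossible in general. When $K\ge P$ and $T\ge KP^3$, as few as $(\log P)^{O(1/\varepsilon)}$ harmonics per arm force regret $\sqrt{KTP^{1-\varepsilon}}$, even if $P$ is known. For such horizons and superpolylogarithmic $s$, the minimax regret is $\sqrt{KT\min\{P,Ks\}}$ up to subpolynomial factors. In contrast, for every fixed $s$, an optimistic policy has regret $\sqrt K\,T^{1/2+o(1)}$, even with unknown non-integer periods and arbitrarily weak harmonics. Thus the regret moves from nearly the stationary rate to nearly the unrestricted seasonal rate as $s$ grows from a constant to a power of a logarithm.

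## 1 Introduction

### 1.1 Motivation

Chen, Wang and Wang (2025), hereafter CWW, study a multi-armed bandit (MAB) whose arm $k$ has a mean reward of integer period $T_k$. Their decision-maker (DM) first estimates the periods from a periodogram. She then treats each phase of each arm as a separate unknown, and incurs regret $\tilde O(\sqrt{T\sum_kT_k})$.

The second stage discards the spectral description used in the first. This appears wasteful: a retailer whose products each have a yearly cycle with a handful of harmonics should not need 365 unrelated estimates per product. CWW themselves suggest working directly with the Fourier parameters, in order to accommodate non-integer periods. They also ask for a policy that merges the two stages.

There is good reason to expect a gain. If the $s$ frequencies of each arm are known, a linear confidence bound for each arm (Abbasi-Yadkori et al., 2011) gives regret $\tilde O(s\sqrt{KT})$. Moreover, a sparse signal cannot be concentrated in time. By Parseval's identity and Cauchy–Schwarz, a periodic sequence with $s$ harmonics has mean square at least $1/s$ times its squared maximum. It therefore seems that an arm cannot hide a short profitable season. We show that this intuition is essentially right for bounded $s$ and wrong for polylogarithmic $s$.

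### 1.2 Novelty and Contribution

**Formulation.** Each arm has at most $s$ frequencies of its own, which are unknown. We place no lower bound on their amplitudes, so we do not impose Assumption 4 of CWW. The known-period guarantee of CWW (Lemma 11 of the arXiv version) does not use that assumption either, and it is the benchmark for our lower bound.

**Algorithm.** We apply least-squares optimism directly to sums of exponentials. The policy has one stage and never identifies a period. Its design is standard, and the contribution lies in its analysis.

**Analysis.**

- We prove that polylogarithmic sparsity is nearly as hard as no sparsity when there are many arms (Theorem 2). In particular, no policy has regret $\sqrt{KT}\,\mathrm{poly}(s,\log T)$. The result holds for every large integer period and for every irrational period.
- We determine the minimax regret for all superpolylogarithmic $s$, up to subpolynomial factors, on a range of horizons that contains the one in CWW (Corollary 1).
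- We prove that for fixed $s$ the stationary rate $\sqrt{KT}$ is attainable up to a factor $T^{o(1)}$ (Theorem 1). Counting parameters gives only $\tilde O(K\sqrt T)$. The key fact is that exponential sums with boundedly many terms have subpolynomial eluder dimension.

### 1.3 Literature Review

Besides CWW, Oh et al. (2019) prove lower bounds of order $\sqrt{KPT}$ for periodic bandits. These bounds use unrestricted reward profiles. Jayraj et al. (2026) obtain $\tilde O(\sqrt T)$ regret for four arms driven by one or two oscillators of unknown frequency, where the dependence on $K$ and $s$ does not arise. Levy et al. (2026) show that searching among classes of piecewise-stationary arms costs a polynomial factor. Our lower bound also forces a search among arms, but without the ability to switch a mean on and off.

Our policy and its confidence sets follow Russo and Van Roy (2013), who introduced the eluder dimension. Chen and Price (2019) and Erdélyi et al. (2020) bound the related leverage scores of Fourier-sparse signals by a polynomial in $s$, under uniform, Gaussian and Laplace sampling. In a bandit, the other arms determine when sampling is affordable, so these bounds do not apply.

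Our construction uses the sphere of Behrend (1946), in the torus form of Green and Wolf (2010). Dvir et al. (2011) use spheres to isolate points in matching-vector codes. Such families have size at most about the square root of the ambient group (Bhowmick et al., 2014). We reach nearly the whole group by testing at several scales.

Bhowmick et al. also prove a subexponential bound for fixed moduli. They use the approximate duality method of Ben-Sasson and Zewi (2011) and the polynomial Freiman–Ruzsa conjecture, since proved for bounded torsion by Gowers et al. (2024). Our Lemma 3 plays a similar role in cyclic groups and needs no Freiman-type theorem. It uses $\ell^2$-flattening as in Bourgain and Gamburd (2008), and a dimension argument on nested sets in the spirit of Kleiner (2010).

**Paper Outline.** Section 2 gives the model and Section 3 the policy. Sections 4 and 5 establish the upper and lower bounds, and Section 6 concludes. The lemmas are proved in the appendix.

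## 2 Problem Formulation

At epoch $t\in\{1,\dots,T\}$, where $T\ge2$, the DM pulls an arm $\pi_t\in\{1,\dots,K\}$ and observes $Y_t=\mu_{\pi_t}(t)+\eta_t$. Her policy may be randomized. Write $e(z)=\exp(2\pi iz)$.

**Assumption 1.** The noises $\eta_t$ are independent standard normal variables.

**Assumption 2.** Each $\mu_k$ belongs to the class $\mathcal F_s$ of sequences $f:\mathbb Z\to[0,1]$ of the form
$$f(t)=\sum_{j=1}^s b_je(v_jt),\qquad b_j\in\mathbb C,\quad v_j\in\mathbb R.$$

We may take the $v_j$ distinct modulo 1. Then $b_j$ is the long-run average of $f(t)e(-v_jt)$, so $|b_j|\le1$.

Let $\mathcal F_s(P)$ be the subclass in which every $v_j$ is an integer multiple of $1/P$. For integer $P$ and $s\ge P$, it contains all $P$-periodic mean rewards. A rational $P$ gives the same class as its reduced numerator, so it suffices to consider integer and irrational $P$.

The regret is $R_T^\pi=\sum_t(\max_k\mu_k(t)-\mu_{\pi_t}(t))$. Define
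$$\mathcal R(K,T,s)=\inf_\pi\sup_{\mu_1,\dots,\mu_K\in\mathcal F_s}\mathsf E[R_T^\pi],$$
and define $\mathcal R_P(K,T,s)$ in the same way with $\mathcal F_s(P)$. The policy may depend on $K,T,s$ and, in the second case, on $P$. Clearly $\mathcal R_P\le\mathcal R$. Standard methods give the following baseline.

**Lemma 1.** *If $s\le T$, then $\mathcal F_s$ has an $8/T$-cover of size at most $T^{11s}$ in the supremum norm on $\{1,\dots,T\}$. Moreover, for an absolute constant $C$, all $s$, and all integers $P$,*
$$\mathcal R(K,T,s)\le CK\sqrt{sT}\log T,\qquad \mathcal R_P(K,T,s)\le C\sqrt{KPT}.$$

## 3 The Learning Policy

The policy keeps every sparse curve that fits an arm's observations, and acts on the most favorable one.

**Algorithm 1.** Given $\beta\ge1$, do the following at each epoch $t$.

1. For each arm $k$, choose $\hat f_k\in\mathcal F_s$ minimizing $\sum_{\tau<t:\pi_\tau=k}(Y_\tau-f(\tau))^2$.
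2. Set $\mathcal C_{k,t}=\{f\in\mathcal F_s:\sum_{\tau<t:\pi_\tau=k}(f(\tau)-\hat f_k(\tau))^2\le\beta\}$.
3. Pull an arm maximizing $\max_{f\in\mathcal C_{k,t}}f(t)$.

The extrema exist because the admissible parameters with $|b_j|\le1$ and $v_j\in[0,1]$ form a compact set.

**Lemma 2.** *Let $K,s\le T$ and $\beta=C_0s\log T$, for a large absolute constant $C_0$. With probability at least $1-1/T$, we have $\mu_k\in\mathcal C_{k,t}$ for all $k$ and $t$.*

We use this value of $\beta$ throughout.

## 4 Upper Bound for the Regret

**Theorem 1.** *For every $s\ge1$ and $\varepsilon>0$, there is a constant $C_{s,\varepsilon}$ such that, under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathsf E[R_T^\pi]\le C_{s,\varepsilon}\sqrt K\,T^{1/2+\varepsilon}\qquad\text{for all }K,T.$$

Stationary arms already force regret $\Omega(\sqrt{KT})$ for $2\le K\le T$ (Lattimore and Szepesvári, 2020, Theorem 15.2). The theorem is therefore optimal up to $T^\varepsilon$.

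The difficulty is that an arm is observed at irregular epochs, on which different frequencies may be almost indistinguishable. We must show that this cannot cause many large prediction errors.

### 4.1 A Dichotomy for Fourier Submatrices

Consider objects indexed by an unbounded sequence of horizons $T$. Write $X\lessapprox Y$ for $X\le T^{o(1)}Y$, and call $I'\subseteq I$ *large* if $|I|\lessapprox|I'|$. We call a matrix indexed by $I\times I$

- *structured* if it is entrywise within $T^{-10}$ of a matrix of rank $T^{o(1)}$;
- *uniform* if its operator norm is at most $T^{-c}|I|$ for some constant $c>0$.

Both properties pass to principal submatrices on large subsets.

**Lemma 3.** *Let $Q=T^4$, and let $\xi_i\in\mathbb Z_Q$ and $t_i\in\mathbb Z$ for $i$ in a finite nonempty set $I$. After passing to a subsequence of horizons, there is a large $I'\subseteq I$ such that $(e(\xi_it_j/Q))_{i,j\in I'}$ is structured or uniform.*

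### 4.2 Bound the Number of Prediction Errors

We apply Lemma 3 to the differences between the frequencies of an error curve. Terms with structured differences can be merged into one low-dimensional linear model. Terms with uniform differences are almost orthogonal and cannot cancel. This gives the eluder dimension bound.

**Lemma 4.** *Fix $q\ge1$ and $\varepsilon>0$, and let $T$ be sufficiently large. Let $t_1,\dots,t_m\in\{1,\dots,T\}$. Let each of $g_1,\dots,g_m$ be a sum of $q$ terms $b\,e(vt)$ with $|b|\le1$ and $v\in\mathbb R$. If*
$$|g_i(t_i)|^2\ge\frac1T+\sum_{j<i}|g_i(t_j)|^2\qquad\text{for every }i,\tag{1}$$
*then $m\le T^\varepsilon$.*

*Proof of Theorem 1.* Since the regret is at most $T$, we may assume that $T$ is large and $K,s\le T$. Failure of the event in Lemma 2 contributes at most 1. Fix a sample path on which that event holds.

At epoch $t$, let $k=\pi_t$, and let $g_t$ be the optimistic curve of arm $k$ minus $\mu_k$. The regret at $t$ is at most $g_t(t)$. The function $g_t$ has $2s$ terms, and
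$$\sum_{\tau<t:\pi_\tau=k}g_t(\tau)^2\le4\beta.$$

Fix an arm $k$ and $\gamma\in[\sqrt{2/T},1]$. Consider the $n_\gamma$ pulls of this arm whose regret exceeds $\gamma$. Mark each independently with probability $p=\gamma^2/(16\beta)$. Retain a marked epoch $t$ if the sum of $g_t(\tau)^2$ over earlier marked epochs is at most $\gamma^2/2$. By Markov's inequality, each of the $n_\gamma$ epochs is retained with probability at least $p/2$.

The retained epochs satisfy (1), so Lemma 4 gives $n_\gamma\le32\beta T^\varepsilon/\gamma^2$. With $\gamma_0=(32\beta KT^{\varepsilon-1})^{1/2}$, summing over arms gives
$$R_T^\pi\le T\gamma_0+\int_{\gamma_0}^\infty\frac{32\beta KT^\varepsilon}{\gamma^2}\,d\gamma=2\sqrt{32\beta KT^{1+\varepsilon}}.$$
The theorem follows because $\beta=O(s\log T)$. ∎

## 5 Lower Bound for the Regret

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $D_0$ with the following property. Let $K\ge5$, let $P$ be a positive integer, and put*
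$$D=\min\{P,\ Ks,\ (T/K)^{1/3}\}.$$
*If $D\ge D_0$ and $s\ge(\log D)^{200/\varepsilon}$, then*
$$\mathcal R_P(K,T,s)\ge\sqrt{KT\,D^{1-\varepsilon}}.$$
*The same holds for every irrational $P$, with the term $P$ omitted from the minimum.*

CWW assume $P<(T/K)^{1/4}/2$, in which case the third term in $D$ is inactive. Combining Theorem 2 with Lemma 1, Theorem 1 and the stationary lower bound gives the following rates.

**Corollary 1.** *Let $P\to\infty$ through the integers, with $K\ge5$ and $T\ge KP^3$.*

*(a) If $\log s/\log\log P\to\infty$ and $D=\min\{P,Ks\}$, then*
$$D^{-o(1)}\sqrt{KTD}\le\mathcal R_P(K,T,s)\le C\sqrt{KTD}\,\log T.$$

*(b) If $K=P$ and $T\le K^{O(1)}$, then*
$$\frac{\mathcal R_P(K,T,s)}{\sqrt T}=\begin{cases}K^{1/2+o(1)}&\text{if $s$ is fixed},\\ K^{1+o(1)}&\text{if }\log s/\log\log K\to\infty.\end{cases}$$

### 5.1 Hide Short Seasons in Sparse Spectra

A sparse curve cannot be concentrated within the whole cycle. It can, however, be concentrated within the part of the cycle where exploration is cheap. In the next lemma, $f_x$ is a bump on a short season $I_x$, and $h$ will be the cost of exploration.

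**Lemma 5.** *Fix an integer $L\ge6$, let $n$ be a sufficiently large integer, and put*
$$N=n^{(L+1)n},\qquad m=n^{(L-5)n},\qquad s_0=n^{9L}.$$
*There are a set $S$ of size $m$, disjoint closed arcs $I_x\subset\mathbb R/\mathbb Z$ of length $1/N$ for $x\in S$, and trigonometric polynomials $f_x:\mathbb R/\mathbb Z\to[0,1]$ and $h:\mathbb R/\mathbb Z\to[0,N]$, each with at most $s_0$ terms, such that:*

*(i) on $I_x$ we have $f_x\ge1/2$, $h\le1/8$, and $f_{x'}\le1/(4m)$ for all $x'\ne x$;*

*(ii) $\sum_{x\in S}f_x\le2+h$ everywhere.*

To construct these functions, we wind the circle around an $n$-dimensional torus and place the seasons on a small, nearly spherical surface. For $x$ and $y$ on that surface, the inner product of $x-y$ with the normal at $x$ is comparable to $|x-y|^2$. Since the surface is small, any multiple of this normal can be rounded to an integer frequency with little error. A bounded number of multiples then detects every relevant distance from $x$.

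The lemma also shows that Lemma 4 fails for polylogarithmic $q$. With $T=N$, the functions $f_x(t/N)$ and one epoch from each arc satisfy (1), although $m=T^{1-6/(L+1)}$.

### 5.2 Force a Search among Arms

We give one known arm a mean proportional to $h$, and distribute the bumps randomly among the other arms. By property (ii), a pull that tests many bumps at once has proportionally large regret. The DM therefore gains little over testing each arm in each season separately.

**Lemma 6.** *In the setting of Lemma 5, suppose that $K\ge5$, $T\ge KN^3$ and $(K-1)\lfloor s/s_0\rfloor\ge m$. Suppose also that some integer multiple of $1/P$ is congruent modulo 1 to a number $\omega\in[1/(2N),1/N]$. Then*
$$\mathcal R_P(K,T,s)\ge\frac{m}{3200N}\sqrt{(K-1)mT}.$$

*Proof of Theorem 2.* Let $L=\lceil18/\varepsilon\rceil$, and take the largest $n$ with $N=n^{(L+1)n}\le D$. Consecutive values of $N$ have ratio $O_L(n^{L+1})$, so $N=D^{1-o(1)}$ as $D\to\infty$.

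Since $n\le\log D$ and $9L\le200/\varepsilon$, we have $s\ge s_0$. For large $D$,
$$m\le\frac N{4s_0}\le\frac{Ks}{4s_0}\le(K-1)\lfloor s/s_0\rfloor.$$
Also $T\ge KN^3$. For integer $P$ we have $P\ge N$, and we take $\omega=\lfloor P/N\rfloor/P$. For irrational $P$, a suitable $\omega$ exists because the multiples of $1/P$ are dense modulo 1.

Lemma 6 now bounds the regret below by an absolute constant times
$$\sqrt{KTm^3/N^2}=\sqrt{KT\,N^{1-18/(L+1)}}.$$
Since $18/(L+1)<\varepsilon$, this proves the theorem for large $D$. ∎

## 6 Conclusion

With boundedly many harmonics, the dependence on the periods in the bound of CWW can be removed at a subpolynomial cost, and the periods need not be integers. With polylogarithmically many harmonics and many arms, almost none of that dependence can be removed. Two questions remain open.

- We have not located the transition between bounded and polylogarithmic $s$. The exponent $200/\varepsilon$ has not been optimized.
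- Our proof of Theorem 1 gives no explicit constant, and we make no claim about computational efficiency. We do not know whether $T^\varepsilon$ can be replaced by a power of $\log T$.

## Appendix A: Proofs of Main Results

### A.1 Proofs in Sections 2 and 3

**Proof of Lemma 1.** Round each $v_j\in[0,1)$ down to a multiple of $T^{-3}$. Round the real and imaginary parts of each $b_j$ down to multiples of $T^{-2}$. There are at most $(9T^7)^s\le T^{11s}$ outcomes. Two curves with the same outcome differ by at most $s(2\pi+\sqrt2)T^{-2}\le8/T$ on the horizon. One representative per outcome gives the cover.

The first regret bound is trivial if $s>T$. Otherwise, associate with each $K$-tuple of cover elements the expert who plays greedily for that tuple. One of these experts has regret at most 16. For rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{KT\log\mathcal N})$ against $\mathcal N$ experts (Auer et al., 2002). Clip the rewards to $[-2\sqrt{\log T},1+2\sqrt{\log T}]$, which changes each mean by at most $T^{-2}$, and rescale. Since $\log\mathcal N=O(Ks\log T)$, the first bound follows.

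MOSS has regret $O(\sqrt{Kn})$ over $n$ stationary rounds with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Running it on each phase and applying Cauchy–Schwarz gives the second bound. ∎

**Proof of Lemma 2.** We use Proposition 2 of Russo and Van Roy (2013). Consider a class of $[0,1]$-valued functions with a supremum-norm $\alpha$-cover of size $\mathcal N$, sampled adaptively with 1-sub-Gaussian noise. With probability at least $1-2\delta$, simultaneously for all $t$, the least-squares estimate has total squared error on the past design points at most
$$8\log(\mathcal N/\delta)+2\alpha t\Big(8+\sqrt{8\log(4t^2/\delta)}\Big).$$
Apply this to each arm with $\alpha=8/T$, $\mathcal N=T^{11s}$ and $\delta=1/(2T^2)$, and take a union bound. ∎

### A.2 Proofs in Section 4

We use two results about finite abelian groups. Here $aA$ denotes the $a$-fold sumset of $A$.

- *Plünnecke–Ruzsa inequality* (Tao and Vu, 2006, Section 6.5). If $|A-A|\le\kappa|A|$, then $|aA-bA|\le\kappa^{a+b}|A|$.
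- *Weighted Balog–Szemerédi–Gowers lemma* (Bourgain and Gamburd, 2008; in this form, Tao, 2015). There is an absolute constant $C$ with the following property. If $\psi$ is a symmetric probability measure, $\Lambda\ge2$, and $\|\psi*\psi\|_2\ge\|\psi\|_2/\Lambda$, then some set $H$ satisfies
$$|H-H|\le\Lambda^C|H|,\qquad |H|\le\Lambda^C\|\psi\|_2^{-2},\qquad \psi(H)\ge\Lambda^{-C}.$$

**Proof of Lemma 3.**

*Step 1: choose a smallest container.* Call a sequence of sets $A\subseteq\mathbb Z_Q$, defined along some subsequence of horizons, a *container* if $|A-A|\lessapprox|A|$ and $I_A=\{i\in I:\xi_i\in A\}$ is large. The whole group is a container. Let $\alpha$ be the infimum of $\liminf\log|A|/\log T$ over all containers.

This infimum is attained. Indeed, for each integer $k$ we can choose an arbitrarily large horizon and a set with
$$|A|\le T^{\alpha+1/k},\qquad |A-A|\le T^{1/k}|A|,\qquad |I_A|\ge T^{-1/k}|I|.$$
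These choices form a container with $|A|=T^{\alpha+o(1)}$. Fix it. Every container $A'$ along a further subsequence then satisfies $|A|\lessapprox|A'|$.

Let $W=(e(\xi_it_j/Q))_{i,j\in I_A}$ and $\gamma=\|W\|/|I_A|$. Along a subsequence, either $W$ is uniform and we are done, or $\gamma=T^{-o(1)}$. Assume the latter.

Let $\nu$ be the law of $\xi_i$ for uniform $i\in I_A$, and write $\hat\nu(t)=\sum_\xi\nu(\xi)e(\xi t/Q)$. The $(j',j)$ entry of $W^*W$ is $|I_A|\hat\nu(t_j-t_{j'})$. The norm of $W^*W$ is at most its largest absolute row sum. Hence, for some $j_0$, the average of $|\hat\nu(t_j-t_{j_0})|$ over $j\in I_A$ is at least $\gamma^2$. With $\delta=\gamma^2/2$, it follows that
$$I'=\{j\in I_A:|\hat\nu(t_j-t_{j_0})|\ge\delta\}$$
has size at least $\delta|I_A|$, and so is large.

*Step 2: flatten $\nu$.* Put $\kappa=|A-A|/|A|$. Choose an integer $r=r(T)\to\infty$ so slowly that
$$(2\kappa/\delta)^{r2^r}=T^{o(1)}.\tag{2}$$
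Let $\psi_j$ be the law of a sum of $2^j$ independent copies of $\xi-\xi'$, where $\xi,\xi'$ are independent with law $\nu$. Then $\psi_{j+1}=\psi_j*\psi_j$ and $Q^{-1/2}\le\|\psi_j\|_2\le1$. So for some $0\le j<r$, the measure $\psi=\psi_j$ satisfies
$$\|\psi*\psi\|_2\ge Q^{-1/(2r)}\|\psi\|_2.$$

Apply the weighted Balog–Szemerédi–Gowers lemma with $\Lambda=2Q^{1/(2r)}=T^{o(1)}$ to obtain $H$. Since $\psi$ is a mixture of translates of $\nu$, some translate of $H$ has $\nu$-measure at least $\Lambda^{-C}$. That translate is a container. By the minimality of $A$,
$$|A|\lessapprox|H|\lessapprox\|\psi\|_2^{-2}.\tag{3}$$

*Step 3: approximate the characters.* Put $l=2^j$ and $A_u=A+ul(A-A)$ for $0\le u\le r$. For $u<r$, define $\Psi_u:\mathbb C^{A_{u+1}}\to\mathbb C^{A_u}$ by
$$(\Psi_ug)(\xi)=\sum_\zeta\psi(\zeta)g(\xi+\zeta).$$
This is well defined because $\psi$ is supported on $l(A-A)$. By the Plünnecke–Ruzsa inequality, (2) and (3), its squared Frobenius norm satisfies
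$$|A_u|\,\|\psi\|_2^2\le M:=\kappa^{2lr+1}|A|\,\|\psi\|_2^2\lessapprox1.$$

Let $k=\lceil MT^{30/r}\rceil=T^{o(1)}$. Truncating the singular value decomposition writes $\Psi_u$ as an operator of rank at most $k$ plus a remainder $Z_u$ with $\|Z_u\|\le\sqrt{M/k}\le T^{-15/r}$. Telescoping gives
$$\Psi_0\cdots\Psi_{r-1}=U+Z_0\cdots Z_{r-1},\qquad \operatorname{rank}U\le rk=T^{o(1)},$$
where the last product has norm at most $T^{-15}$.

The character $\chi_t(\xi)=e(\xi t/Q)$ satisfies $\Psi_u\chi_t=|\hat\nu(t)|^{2l}\chi_t$, and has Euclidean norm at most $\sqrt Q$ on $A_r$. If $|\hat\nu(t)|\ge\delta$, the distance from $\chi_t|_A$ to the range of $U$ is therefore at most
$$\delta^{-2lr}T^{-15}\sqrt Q\le T^{-10}.$$
Thus $(e(\xi_i(t_j-t_{j_0})/Q))_{i,j\in I'}$ is structured. Multiplying row $i$ by $e(\xi_it_{j_0}/Q)$ completes the proof. ∎

**Proof of Lemma 4.** Suppose there are counterexamples with $m>T^\varepsilon$ along an unbounded sequence of horizons. Implied constants below may depend on $q$. By (1), the $t_i$ are distinct, so $m\le T$.

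*Step 1: merge structured terms.* Round all frequencies to multiples of $1/Q$, where $Q=T^4$. On the horizon,
$$g_i(t)=\sum_{a=1}^qb_{ia}e(\xi_{ia}t/Q)+O(T^{-3}).$$
Apply Lemma 3 successively to the matrices
$$W^{ab}_{ij}=e((\xi_{ia}-\xi_{ib})t_j/Q),\qquad a<b.$$
We obtain a large $I\subseteq\{1,\dots,m\}$ on which each of them is structured or uniform. The matrix $W^{ba}$ is the entrywise conjugate of $W^{ab}$ and has the same type, while $W^{aa}$ has rank one. From now on $i$ and $j$ range over $I$.

Choose a maximal $J\subseteq\{1,\dots,q\}$ such that $W^{ab}$ is uniform for all distinct $a,b\in J$. Every $a\le q$ then has a representative $a^*\in J$ for which $W^{aa^*}$ is structured. Let $E\subseteq\mathbb C^I$ be the sum of the row spaces of the corresponding low-rank approximations. Its dimension is $d=T^{o(1)}$.

Grouping terms by their representatives gives $g_i(t_j)=G_i(j)+O(T^{-3})$, where
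$$G_i(j)=\sum_{a\in J}e(\xi_{ia}t_j/Q)\,u_{ia}(j),\qquad u_{ia}\in E,\quad\|u_{ia}\|_\infty\le2q.$$
Since $m\le T$, inequality (1) implies
$$|G_i(i)|^2\ge\frac1{2T}+\sum_{j<i}|G_i(j)|^2.\tag{4}$$

*Step 2: control evaluations on $E$.* Put $\lambda=8d\log_2T/|I|$, which tends to zero. Recursively define positive definite Hermitian forms on $E$ by
$$V_i(u)=T^{-3}\|u\|_2^2+\sum_{j<i}w_j|u(j)|^2,$$
where $w_i$ is the largest number in $[0,1]$ such that $w_i|u(i)|^2\le\lambda V_i(u)$ for all $u\in E$.

In a Euclidean orthonormal basis of $E$, the determinant starts at $T^{-3d}$ and never exceeds $2^d$, even after the last update. Each update with $w_i<1$ multiplies it by $1+\lambda\ge2^\lambda$. So at most $4d\log_2T/\lambda=|I|/2$ indices have $w_i<1$.

The integer $\lfloor\log_2\det V_i\rfloor$ takes $T^{o(1)}$ values. Hence there is a large $I^*\subseteq I$ on which it is constant and $w_i=1$. Let $i_0=\min I^*$ and $V=V_{i_0}$. For $i\in I^*$ we have $V_i\ge V$ and $\det V_i\le2\det V$, which force $V_i\le2V$. Consequently, for all $u\in E$,
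$$|u(i)|^2\le2\lambda V(u)\quad(i\in I^*),\qquad w_j|u(j)|^2\le\lambda V(u)\quad(j<i_0).\tag{5}$$

*Step 3: rule out cancellation.* Let $y_1,\dots,y_d$ be a $V$-orthonormal basis of $E$, and put
$$z_{pp'}(j)=w_j\,y_p(j)\overline{y_{p'}(j)}\,\mathbf 1\{j<i_0\}.$$
By (5), $\|z_{pp'}\|_2^2\le\lambda\sum_{j<i_0}w_j|y_{p'}(j)|^2\le\lambda$. Uniformity gives, for some constant $c>0$,
$$\sum_{i\in I^*}\ \sum_{a\ne b\in J}\ \sum_{p,p'}|(W^{ab}z_{pp'})_i|^2\le q^2d^2\lambda T^{-2c}|I|^2=o(|I^*|).$$
Choose $i\in I^*$ for which the inner sum is $o(1)$. Expanding in the basis and applying Cauchy–Schwarz, we get for distinct $a,b\in J$
$$\Big|\sum_{j<i_0}w_jW^{ab}_{ij}u_{ia}(j)\overline{u_{ib}(j)}\Big|\le o(1)\sqrt{V(u_{ia})V(u_{ib})}.$$

Write $\Sigma=\sum_{a\in J}V(u_{ia})$. Since $T^{-3}\|u_{ia}\|_2^2=O(T^{-2})$,
$$\sum_{j<i}|G_i(j)|^2\ge\sum_{j<i_0}w_j|G_i(j)|^2\ge(1-o(1))\Sigma-O(T^{-2}).$$
On the other hand, (5) gives $|G_i(i)|^2\le2q\lambda\Sigma$. As $\lambda\to0$, these two inequalities contradict (4). ∎

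### A.3 Proofs in Section 5

**Proof of Lemma 5.** Throughout, $n$ is large in terms of $L$, and $|\cdot|$ is the Euclidean norm. Put $B=n^L$ and $w=n^{-n/2-2L-1}$. Define
$$y(\theta)=(\theta,B\theta,\dots,B^{n-1}\theta),\qquad \rho(y)=\pi^{-2}\sum_{i=1}^n\sin^2(\pi y_i).$$
We have $|\nabla\rho|\le\sqrt n$ everywhere, and $4|y|^2/\pi^2\le\rho(y)\le|y|^2$ on $[-1/2,1/2]^n$. On $[-1/6,1/6]^n$, the Hessian of $\rho$ has all its eigenvalues in $[1,2]$.

*Step 1: choose the seasons.* Consider the numbers $\theta=\sum_{i=1}^nd_iB^{-i}$ whose digits are multiples of 3 in $[0,Bn^{-3})$. There are at least $n^{(L-4)n}$ of them. Reducing $y(\theta)$ modulo $\mathbb Z^n$ gives a point $x$ with $x_i\in[d_i/B,(d_i+1)/B)$. These points satisfy $|x|\le n^{-5/2}$ and are more than $2/B$ apart.

Since $wn^{(L-4)n}\ge m$, the pigeonhole principle gives $\rho_0\in[0,n^{-5}]$ and a set $S$ of $m$ such points with $\rho(x)\in[\rho_0,\rho_0+w]$. Let $\theta_x$ be the number that produced $x$, and set $I_x=[\theta_x,\theta_x+1/N]$. These arcs are disjoint because $1/N<B^{-n}$.

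*Step 2: define the polynomials.* For $0\le l\le2L$, let $a_{x,l}\in\mathbb Z^n$ be obtained by rounding each coordinate of $n^l\nabla\rho(x)/4$ to a nearest integer. Put
$$\tilde f_x(y)=\prod_{l=0}^{2L}\cos^{2n^4}\!\big(\pi\langle a_{x,l},x-y\rangle\big),\qquad \tilde h(y)=\Big(\frac{\rho(y)-\rho_0}{4w}\Big)^{2L}.$$
These are $\mathbb Z^n$-periodic trigonometric polynomials with at most $(2n^4+1)^{2L+1}$ and $(2n+1)^{2L}$ terms, respectively. Both counts are at most $s_0$. Also
$$0\le\tilde h\le(n/w)^{2L}=n^{Ln+4L(L+1)}\le N.$$
Define $f_x(\theta)=\tilde f_x(y(\theta))$ and $h(\theta)=\tilde h(y(\theta))$.

*Step 3: isolate the points.* Call $y\in[-1/2,1/2]^n$ *cheap* if $|\rho(y)-\rho_0|\le1/(8B^2)$. We claim that
$$y\text{ cheap},\quad x\in S,\quad |x-y|\ge1/B\quad\Longrightarrow\quad\tilde f_x(y)\le\frac1{4m}.\tag{6}$$

A cheap point has $\rho(y)\le2n^{-5}$, so $|y|\le3n^{-5/2}$. Hence $u=x-y$ satisfies $|u|\le4n^{-5/2}$. Put $z=\langle\nabla\rho(x),u\rangle$. Taylor's theorem gives
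$$\tfrac12|u|^2\le\rho(y)-\rho(x)+z\le|u|^2.$$
Moreover, $|\rho(y)-\rho(x)|\le w+1/(8B^2)\le|u|^2/4$. Therefore
$$n^{-2L-1}<\tfrac14|u|^2\le z\le2|u|^2\le1.$$

Some $l\in\{0,\dots,2L\}$ thus has $n^lz\in(1/n,1]$. For this $l$, the rounding error is
$$\big|\langle a_{x,l},u\rangle-n^lz/4\big|\le\tfrac12\sqrt n\,|u|\le2n^{-2}\le\frac1{8n}.$$
So $\langle a_{x,l},u\rangle\in[1/(8n),1/2]$, and $\sin(\pi\langle a_{x,l},u\rangle)\ge1/(4n)$. The $l$th factor of $\tilde f_x(y)$ is then at most $\exp(-n^2/16)\le1/(4m)$. This proves (6).

*Step 4: verify (i) and (ii).* For (ii), it suffices by periodicity to consider $y\in[-1/2,1/2]^n$. At most one point of $S$ is within $1/B$ of $y$. If $y$ is cheap, (6) gives $\sum_x\tilde f_x(y)\le5/4$. Otherwise,
$$\tilde h(y)\ge(32B^2w)^{-2L}=(n^{n/2+1}/32)^{2L}\ge m\ge\sum_x\tilde f_x(y).$$

For (i), let $\theta\in I_x$. Then $y(\theta)$ is congruent modulo $\mathbb Z^n$ to a point $y$ with $|y-x|\le B^n/N=n^{-n}$. Hence $|\rho(y)-\rho_0|\le2w$. It follows that $h(\theta)\le4^{-L}$ and that $y$ is cheap, so (6) applies to every $x'\ne x$. Finally, $|a_{x,l}|\le n^{2L+1}$ and $\cos^2v\ge1-v^2$ give
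$$f_x(\theta)\ge1-(2L+1)n^4\pi^2n^{4L+2-2n}\ge\tfrac12.\qquad∎$$

**Proof of Lemma 6.** Call arms $1,\dots,K'$ *challengers*, where $K'=K-1\ge4$. Put $\Delta=\frac18\sqrt{K'm/T}$. Since $T\ge KN^3$, we have $\Delta\le1/(8N)$.

*Step 1: the prior.* Partition $S$ into at most $\lfloor s/s_0\rfloor$ blocks, each of size at most $K'$. Independently for each challenger $k$ and block $b$, draw a variable $X_{kb}$. It equals each $x\in b$ with probability $1/(2K')$, and equals $\varnothing$ otherwise. In particular, $\mathsf P(X_{kb}=\varnothing)\ge1/2$. Say that $k$ *owns* $x\in b$ if $X_{kb}=x$. Set
$$\mu_K(t)=2\Delta h(\omega t),\qquad \mu_k(t)=\Delta\sum_{x\text{ owned by }k}f_x(\omega t).$$
Every mean lies in $[0,1]$ and has at most $s$ terms, so it belongs to $\mathcal F_s(P)$.

Fix a policy, and let $\bar R$ be its expected regret under this prior. If $\bar R\ge\Delta T$, the claimed bound holds. Assume therefore that $\bar R<\Delta T$.

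*Step 2: the information collected.* By Lemma 5(ii), pulling a challenger at epoch $t$ incurs regret $r_t\ge\Delta(h(\omega t)-2)$. At such an epoch,
$$\sum_xf_x(\omega t)^2\le2+h(\omega t)\le4+r_t/\Delta.\tag{7}$$

For $x\in b$, consider the joint law of the history and all prior variables other than $X_{kb}$. Let $\mathrm{KL}_{kx}$ be the relative entropy of this law given $X_{kb}=\varnothing$ with respect to this law given $X_{kb}=x$. The chain rule yields
$$\mathrm{KL}_{kx}=\frac{\Delta^2}2\,\mathsf E\Big[\sum_{t:\pi_t=k}f_x(\omega t)^2\ \Big|\ X_{kb}=\varnothing\Big]\le\Delta^2\,\mathsf E\sum_{t:\pi_t=k}f_x(\omega t)^2.$$
Summing and using (7),
$$\sum_{k,x}\mathrm{KL}_{kx}\le\Delta^2(4T+\bar R/\Delta)\le5\Delta^2T.\tag{8}$$

*Step 3: the seasons missed.* Among any $2N$ consecutive epochs, the points $\omega t$ leave no gap longer than $1/N$ on the circle. So for each $x$ we can fix a set of $\tau=\lfloor T/(2N)\rfloor\ge T/(4N)$ epochs with $\omega t\in I_x$. These sets are disjoint. Let $Z_{kx}$ be the fraction of the epochs chosen for $x$ at which arm $k$ is pulled. Then $\sum_kZ_{kx}\le1$.

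By Lemma 5(i), at these epochs an owner of $x$ has mean at least $\Delta/2$, and every other arm has mean at most $\Delta/4$. The probability that $x$ has an owner is at least $1-\exp(-1/2)>0.39$. Hence
$$\bar R\ge\frac{\Delta\tau}4\Big(0.39\,m-\frac1{2K'}\sum_{k,x}\mathsf E[Z_{kx}\mid k\text{ owns }x]\Big).\tag{9}$$

Pinsker's inequality gives
$$\mathsf E[Z_{kx}\mid X_{kb}=x]\le\mathsf E[Z_{kx}\mid X_{kb}=\varnothing]+\sqrt{\mathrm{KL}_{kx}/2}\le2\,\mathsf E Z_{kx}+\sqrt{\mathrm{KL}_{kx}/2}.$$
By Cauchy–Schwarz and (8), the term subtracted in (9) is at most
$$\frac m{K'}+\frac1{2K'}\sqrt{K'm\cdot\tfrac52\Delta^2T}\le\frac m4+\frac m{10}.$$
Therefore
$$\bar R\ge\frac{\Delta\tau m}{100}\ge\frac m{3200N}\sqrt{K'mT}.$$
Some instance in the support of the prior has at least this expected regret. ∎
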